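\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\lam}{\underline\lambda}
\newcommand{\mub}{\overline\mu}
\newcommand{\nact}{n^{\max}_{\mathrm{active}}}

\title{A Short Proof of the Step-Size Bound for\\ Robustness of Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nar and Sastry bounded the Lipschitz constant of a two-layer ReLU network to which gradient descent converges, by an expression that involves the step size and the training inputs but not the targets. We give a short, self-contained proof of their theorem, valid for every step size, data set and width. The bound comes from the curvature of the loss in one plane per hidden node, and the result is sharper than the original. The almost-sure claim follows from two elementary lemmas, with no stable manifold theorem. As in the original proof, convergence of the algorithm includes that the activations stop switching. We show that this is necessary: if only the weights are required to converge, the bound is false, by an arbitrarily large factor, even for one hidden node.
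\end{abstract}

\section{Introduction}

A network with a small Lipschitz constant cannot react strongly to a small change in its input. It is therefore useful to know when training keeps this constant small without being asked to. The main theorem of \citet[Theorem~1]{ns19} gives such a guarantee for two-layer ReLU networks and the squared-error loss. If the points that activate each hidden node span the input space, then convergence of gradient descent from a random initialization limits how steep the learned function can be.

The theorem combines two claims. The first is that gradient descent almost never converges to a point where the curvature of the loss exceeds $2/\delta$, with $\delta$ the step size. The second is that such a limit on curvature is also a limit on slope. We prove both directly.

\subsection{Connection Between Curvature and Slope}

The mechanism is visible in the scalar model $x\mapsto wvx$. At a nonzero stationary point of $\frac12\sum_i(wvx_i-y_i)^2$, the largest eigenvalue of the Hessian is
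\[
(w^2+v^2)\sum\nolimits_i x_i^2\ \ge\ 2|wv|\sum\nolimits_i x_i^2 .
\]
The residuals do not appear, because their contribution is a multiple of the gradient. If this eigenvalue is at most $2/\delta$, then the slope $|wv|$ is at most $1/(\delta\sum_i x_i^2)$.

Every hidden node of a network contains a copy of this example: fix the directions of its incoming and outgoing weights and vary their two lengths. The bias adds one correction term.

\subsection{Contributions and Outline}

Section~2 states the theorem together with a sharper bound. Section~3 shows that the notion of convergence in it cannot be relaxed to convergence of the weights. Section~4 compares the proof with earlier ones, and Section~5 concludes. Appendix~A contains the entire proof of the theorem. Appendix~B constructs the example of Section~3 and is not needed for that proof.

\section{Lipschitz Bounds from the Step Size}

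\subsection{Gradient Descent and Activation Patterns}

Let $\{x_i\}_{i\in\I}$ be finitely many points in $\R^n$, and let $y=(f(x_i))_{i\in\I}$ collect their targets in $\R^m$. The network $x\mapsto W(Vx+b)_+$ has $r$ hidden nodes and parameters $\theta=(W,V,b)$. We write $W_k$ for the $k$-th column of $W$ and $V_k$ for the $k$-th row of $V$. Norms are Euclidean unless indicated, and a \emph{null set} is a set of Lebesgue measure zero.

For each pattern $g\in\{0,1\}^{\I\times[r]}$, define on the whole parameter space
\[
F_g(\theta)=\Big(\sum\nolimits_k g_{ik}W_k(V_kx_i+b_k)\Big)_{i\in\I},\qquad
\ell_g(\theta)=\tfrac12\|F_g(\theta)-y\|^2,\qquad
T_g(\theta)=\theta-\delta\nabla\ell_g(\theta).
\]
The activation pattern of $\theta$ has $g_{ik}=1$ exactly when $V_kx_i+b_k>0$. Gradient descent on the squared-error loss is the iteration $\theta_{t+1}=T_{g_t}(\theta_t)$, where $g_t$ is the activation pattern of $\theta_t$.

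\begin{defn}
The algorithm \emph{converges} to $\hat\theta$ if $\theta_t\to\hat\theta$ and $g_t$ is eventually constant.
\end{defn}

This is how convergence is used by \citet[Appendix~A]{ns19}, who include the pattern in the update rule and take its switching to end in finite time. The condition on $g_t$ is automatic if no training point lies on a kink of the limiting network, that is, if $\hat V_kx_i+\hat b_k\neq0$ for all $i$ and $k$. Limits with training points on kinks are allowed as well.

\subsection{The Bound for Two-Layer Networks}

Given $\hat\theta=(\hat W,\hat V,\hat b)$, let $\I_k=\{i\in\I:\hat V_kx_i+\hat b_k>0\}$, and set
\begin{gather*}
\lam=\min_{k}\lambda_{\min}\Big(\sum_{i\in\I_k}x_ix_i^\top\Big),\qquad
\mub=\max_k\Big\|\sum_{i\in\I_k}x_i\Big\|,\\
\nact=\max_{x\in\R^n}\big|\{k:\hat V_kx+\hat b_k>0\}\big|.
\end{gather*}
The bounds below are read as $+\infty$ when $\lam=0$.

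\begin{theorem}\label{thm:main}
Fix any step size $\delta>0$, and draw $\theta_0$ from a distribution that gives probability zero to null sets. Almost surely, if the algorithm converges to $\hat\theta$, then $\hat f(x)=\hat W(\hat Vx+\hat b)_+$ satisfies
\begin{align}
\operatorname{Lip}(\hat f)
&\le \nact\left(\frac1{\delta\lam}+\sqrt{\frac2{\delta\lam}}\;\frac{\mub\|\hat b\|_\infty}{\lam}\right)\label{eq:new}\\
&\le \nact\sqrt{\frac2{\delta\lam}}\left(\frac{2\mub\|\hat b\|_\infty}{\lam}+\sqrt{\frac1{\lam}\Big|\frac2\delta-\|\hat b\|_\infty^2\Big|}\right).\label{eq:old}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The bound \eqref{eq:old} is exactly that of \citet{ns19}. We note the following.
\begin{enumerate}
\item No step size is excluded and the data need not be generic. The limit need not fit the data or be a local minimum.
\item When $\hat b=0$, the bound \eqref{eq:new} is half of \eqref{eq:old}.
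\item If a scalar network separates two classes with an output gap $\Delta$, thresholding at the middle of the gap gives a margin of at least $\Delta/(2\operatorname{Lip}(\hat f))$. Hence the margin bound of \citet[Corollary~1]{ns19} also holds with \eqref{eq:new}.
\end{enumerate}

\section{Lack of Lipschitz Bounds Under Persistent Switching}

The weights can converge while a few training points cross a kink forever. Such points belong to no $\I_k$ in a one-node network, so \eqref{eq:old} does not see them. Their gradients can nevertheless cancel an instability.

\begin{theorem}\label{thm:example}
Let $n=2$, $m=r=1$ and $\delta=1/40$. For every sufficiently large $v$, there are a finite training set and a nonempty open set of initializations from which $\theta_t$ tends to a point $\hat\theta$ such that
\begin{itemize}
\item the loss is zero at $\hat\theta$ and continuously differentiable near it;
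\item $\operatorname{Lip}(\hat f)=v$, while the expression \eqref{eq:old} is smaller than $5$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

A Gaussian initialization falls in this open set with positive probability. Thus the end of switching does not follow from convergence of the weights, and it has to be part of the hypothesis, both in the original theorem and here.

\section{Discussion}

\subsection{Comparison with the Original Proof}

\citet{ns19} compute four blocks of the linearized dynamics and bound the two layers separately through the diagonal blocks. They then solve a quadratic inequality for $\|\hat V_k\|$ and use a second linearization to account for the trained bias. Lemma~\ref{lem:node} replaces these steps with one inequality in two scalar variables, which bounds the product $\|\hat W_k\|\|\hat V_k\|$ at once. A reader who grants the stability principle, as the original proof does, needs no other lemma.

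Our proof also closes two gaps. First, the original argument substitutes $\|\hat b\|_\infty$ for $|\hat b_k|$ in an expression that need not increase with $|\hat b_k|$; it decreases when $\mub=0$. The factor gained in \eqref{eq:new} makes up for this. Second, it derives the almost-sure claim from instability in the sense of Lyapunov. That alone is not enough, since a large gradient step on a general loss can send an open set onto an unstable point. Lemmas~\ref{lem:null} and~\ref{lem:trap} supply the missing argument.

\subsection{Related Works}

The ideas we use have precedents in three areas.

\textbf{1. Step size and smoothness:} The plan of turning stability into a bound on the learned function is that of \citet{ns18,ns19}. \citet{mms21} and \citet{nacson23} bound weighted norms of second derivatives of linearly stable interpolating networks, by estimating the top eigenvalue of the Hessian from below with test vectors. Lemma~\ref{lem:node} uses the same device, with directions chosen so that nonzero residuals drop out.

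\textbf{2. Avoidance of unstable points:} The usual rigorous route applies a center-stable manifold theorem and then pulls null sets back along the iteration \citep{lee16,pp17,cjr22,mb26}. We take the countable covering argument from \citet{pp17}. The closest result is Theorem~1.1 of \citet{cjr22}, for maps whose Jacobian is symmetric at the fixed points and invertible almost everywhere. In place of a manifold theorem, Lemma~\ref{lem:trap} applies an indefinite quadratic form to the difference of two orbits. This is the classical method of Lyapunov and Chetaev, also known as a cone condition \citep[see][]{z09}; symmetry lets us write the form down explicitly. For ReLU networks, \citet{cjr22} and \citet{cg25} justify the pull-back for \emph{almost every} step size, and \citet{cg24} treat linear networks. Theorem~\ref{thm:main} needs \emph{every} step size, which Lemma~\ref{lem:null} provides. Its method, differentiating along the kernel of a degenerate Hessian, goes back to \citet{gn76}.

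\textbf{3. Switching:} \citet{mms21} study the stability of nonsmooth minima through switching systems. \citet[Remark~2.7]{mb26} exhibit two unstable linear maps that, applied in a prescribed order, send every point to zero. Theorem~\ref{thm:example} obtains a related cancellation from the switching that a ReLU network generates by itself. It asserts attraction of an open set, not stability on a full neighborhood of the limit.

\section{Conclusion}

For a fixed activation pattern, the outputs of a two-layer network are homogeneous quadratic functions of its parameters. This fact keeps a gradient step from collapsing a set of positive measure, and it converts the curvature limit $2/\delta$ into a bound on each hidden node. When the pattern never settles, the conclusion can fail.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the three lemmas the pattern $g$ is fixed and omitted from the notation. Since $F$ is homogeneous quadratic, $F(\theta+su)=F(\theta)+sJ(\theta)u+s^2F(u)$, where $J(\theta)$ is linear in $\theta$. Reading off the coefficients of $s^2$ and $s^4$ in $\ell(\theta+su)$ gives
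\begin{equation}\label{eq:hess}
u^\top\nabla^2\ell(\theta)\,u=\|J(\theta)u\|^2+2\langle F(\theta)-y,F(u)\rangle,
\qquad D^4\ell[u,u,u,u]=12\|F(u)\|^2 .
\end{equation}

\begin{lemma}\label{lem:node}
Suppose that $\nabla\ell(\hat\theta)=0$ and $\nabla^2\ell(\hat\theta)\preceq CI$ with $C>0$, that $\lam>0$, and that $g_{ik}=1$ whenever $i\in\I_k$. Put $\beta=\|\hat b\|_\infty$ and $\kappa=\mub/\sqrt{\lam}$. Then, for every $k$,
\[
\lam\,\|\hat W_k\|\|\hat V_k\|\ \le\ \sqrt C\big(\kappa\beta+\tfrac12\sqrt C\big)\ \le\ \sqrt C\big(2\kappa\beta+\sqrt{|C-\beta^2|}\big).
\]
\end{lemma}

\begin{proof}
Write $\hat W_k=\omega w$ and $\hat V_k=\nu e^\top$ with unit vectors $w,e$ and $\omega,\nu\ge0$. In $\R^{\I_k}$, let $p=(e^\top x_i)_i$ and $h=\nu p+\hat b_k\mathbf 1$. Then $\|p\|^2\ge\lam$ and $|\langle\mathbf 1,p\rangle|\le\mub\le\kappa\|p\|$.

Apply \eqref{eq:hess} to the direction $u$ that changes $W_k$ by $\alpha w$, changes $V_k$ by $\gamma e^\top$, and changes nothing else. If $\omega>0$, then $\langle F(\hat\theta)-y,F(u)\rangle$ is $\alpha\gamma/\omega$ times the derivative of $\ell$ in the direction $\Delta V_k=e^\top$, so it vanishes. Keeping only the entries $i\in\I_k$ of $J(\hat\theta)u$, we get
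\begin{equation}\label{eq:plane}
\|\alpha h+\gamma\omega p\|^2\le C(\alpha^2+\gamma^2)\qquad\text{for all }\alpha,\gamma\in\R .
\end{equation}
This also holds if $\omega=0$, since it then suffices to take $\gamma=0$, for which $F(u)=0$.

Let $X=\langle h,p\rangle/\|p\|$ and $Y=\omega\|p\|$. Taking the component along $p$ in \eqref{eq:plane}, with $(\alpha,\gamma)=(X,Y)$, gives $X^2+Y^2\le C$. Since $\nu\|p\|\le X+\kappa\beta$,
\[
\lam\,\omega\nu\le Y\,\nu\|p\|\le XY+\kappa\beta Y\le\tfrac12C+\kappa\beta\sqrt C .
\]

The second inequality says that $\kappa\beta+\sqrt{|C-\beta^2|}\ge\frac12\sqrt C$. For $\kappa\ge\frac12$ it follows from $\beta+\sqrt{|C-\beta^2|}\ge\sqrt C$. For $\kappa<\frac12$, take $k$ with $|\hat b_k|=\beta$. Then $|\langle\mathbf 1,p\rangle|<\|p\|$ forces $|\I_k|\ge2$, and \eqref{eq:plane} gives
\[
C\ge\|h\|^2\ge\nu^2\|p\|^2-2\kappa\beta\,\nu\|p\|+2\beta^2\ge(2-\kappa^2)\beta^2\ge\tfrac74\beta^2 .
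\]
Hence $C-\beta^2\ge C/4$, which suffices.
\end{proof}

\begin{lemma}\label{lem:null}
For every $\delta>0$, the preimage of a null set under $T$ is null.
\end{lemma}

\begin{proof}
It is enough to show that the polynomial $\det(I-\delta\nabla^2\ell)$ is not identically zero. Its zero set is then null, and the complement is covered by countably many open sets on which $T$ is a diffeomorphism.

Suppose it is identically zero. Near a point where $I-\delta\nabla^2\ell$ has its largest rank, the rank is constant, so there is a smooth unit vector field $u=u(\theta)$ with $\nabla^2\ell\,u=u/\delta$. Differentiate this identity and take the inner product with $u$. The terms containing the derivative of $u$ cancel, leaving
\begin{equation}\label{eq:third}
D^3\ell(\theta)[u,u,\,\cdot\,]=0 .
\end{equation}
Next differentiate the identity $D^3\ell[u,u,u]=0$ along $u$. By \eqref{eq:third}, only $D^4\ell[u,u,u,u]$ remains, so $F(u)=0$. Now fix $\theta$ and $u=u(\theta)$. By \eqref{eq:hess},
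\[
u^\top\nabla^2\ell(s\theta)\,u=s^2\|J(\theta)u\|^2=s^2/\delta .
\]
The derivative at $s=1$ is $D^3\ell(\theta)[u,u,\theta]=2/\delta$, contradicting \eqref{eq:third}.
\end{proof}

\begin{lemma}\label{lem:trap}
If $\nabla^2\ell(\theta^*)$ has an eigenvalue larger than $2/\delta$, then there is a closed ball $U$ centered at $\theta^*$ such that $N=\{\theta:T^t(\theta)\in U\text{ for all }t\ge0\}$ is null.
\end{lemma}

\begin{proof}
The symmetric matrix $A=DT(\theta^*)$ has an eigenvector $e$ with eigenvalue $a<-1$. Choose $c\in(1,a^2)$ that is not an eigenvalue of $A^2$, and put $Q=A^2-cI$. Then
\[
e^\top Qe>0,\qquad A^\top QA-cQ=Q^2\succ0 .
\]
So $B^\top QB\succeq cQ$ for all $B$ in a ball around $A$. Choose $U$ so that $DT$ stays in that ball on $U$.

For $\theta,\theta'\in N$, the differences $d_t=T^t(\theta)-T^t(\theta')$ satisfy $d_{t+1}=B_td_t$, where $B_t$ is the average of $DT$ over a segment in $U$. Hence $d_t^\top Qd_t\ge c^t\,d_0^\top Qd_0$. As $d_t$ is bounded, $d_0^\top Qd_0\le0$. The closed set $N$ therefore meets each line parallel to $e$ at most once, and it is null by Fubini's theorem.
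\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $g$, cover the set where $\lambda_{\max}(\nabla^2\ell_g)>2/\delta$ by the interiors of countably many balls from Lemma~\ref{lem:trap}. Let $Z$ be the union, over all $g$ and all these balls, of the null sets $N$. There are countably many finite compositions of the maps $T_g$, so by Lemma~\ref{lem:null}, almost surely no iterate lies in $Z$.

Take such a run, and suppose it converges to $\hat\theta$ with final pattern $g$ and $\lam>0$. Then $\nabla^2\ell_g(\hat\theta)\preceq(2/\delta)I$; otherwise a tail of the run would be an orbit of $T_g$ inside one of the balls chosen for $g$, and so would lie in $Z$. By continuity, $\nabla\ell_g(\hat\theta)=0$ and $g_{ik}=1$ for $i\in\I_k$. Thus Lemma~\ref{lem:node} applies with $C=2/\delta$.

Every segment in $\R^n$ splits into finitely many pieces on which the set of active nodes is constant. Therefore
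\[
\operatorname{Lip}(\hat f)\le\nact\,\max_k\|\hat W_k\|\|\hat V_k\| ,
\]
and the two inequalities of Lemma~\ref{lem:node}, divided by $\lam$, give \eqref{eq:new} and \eqref{eq:old}.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

We choose the data so that, to first order, three gradient steps map a cone of errors onto its own axis and roughly halve them.

\medskip\noindent\textbf{The data.}
Let $f(x)=v\,(x^{(1)})_+$, where $x^{(1)}$ is the first coordinate and $v\ge2$. Put $\eta=1/(1+v^2)$ and $P=\operatorname{diag}(1+v^2,1,1)$, and define the column vectors
\[
s=(2,1,1),\qquad a_1=(0,2,1),\qquad a_2=(0,-2,1),\qquad a_3=(0,\epsilon-1,1).
\]
Since $\|a_2\|^2<10$, the matrix
\[
S=P^{-1}+ss^\top-0.1\,a_2a_2^\top=
\begin{pmatrix}4+\eta&2&2\\2&1.6&1.2\\2&1.2&1.9\end{pmatrix}
\]
is positive definite. We first choose $76$ points such that $\delta\sum_i\tilde x_i\tilde x_i^\top=S$, where $\tilde x_i=(x_i,1)$. This prescribes their mean $\bar x=(20/19,12/19)$ and a positive definite covariance $RR^\top$, where $R$ is lower triangular and $R_{11}^2=(360+190\eta)/361<(20/19)^2$. Take each of the four points $\bar x+R(\pm1,\pm1)^\top$ nineteen times. All have $x^{(1)}>0$.

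On the kink of $f$, add $24$ copies of $(0,2)$, $4$ copies of $(0,-2)$, and $M$ copies of $(0,\epsilon-1)$. Here $\epsilon=40K/M$, and the number $K>0$ and the integer $M$ are chosen below.

\medskip\noindent\textbf{The local dynamics.}
Write $w=W$, $u=(V,b)\in\R^3$, $u^*=(v,0,0)$ and $z=wu-u^*$. Near $(w,u)=(1,u^*)$, the pair $(w,z)$ is a smooth coordinate system, and $\delta$ times the loss is the $C^1$ function
\[
E(z)=\tfrac12\Big(z^\top Sz+0.6\,(a_1^\top z)_+^2+0.1\,(a_2^\top z)_+^2+\tfrac K\epsilon(a_3^\top z)_+^2\Big).
\]
A gradient step is $w'=w-u^\top\nabla E(z)$ and $u'=u-w\nabla E(z)$. Since $I+u^*u^{*\top}=P$, for fixed data we have
\begin{equation}\label{eq:local}
w'=w+O(\|z\|),\qquad z'=\Phi(z)+O\big((|w-1|+\|z\|)\,\|z\|\big),
\end{equation}
where $\Phi(z)=z-P\nabla E(z)$ is Lipschitz and positively homogeneous. With $q=Ps$,
\begin{equation}\label{eq:phi}
\Phi(z)=-(s^\top z)\,q-0.6\,(a_1^\top z)_+a_1-0.1\,(-a_2^\top z)_+a_2-\tfrac K\epsilon(a_3^\top z)_+a_3 .
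\end{equation}

\medskip\noindent\textbf{Three steps from $q$.}
Let $\Lambda=s^\top q=4v^2+6$ and $K=\frac23(\Lambda^3+10.6\Lambda+15.67)$. The inner products of $a_1,a_2,a_3$ with $q$, and also with $s$, are $3,-1,\epsilon$. Hence
\[
z_1:=\Phi(q)=-\Lambda q-1.8\,a_1-0.1\,a_2-Ka_3 .
\]
As $\epsilon\to0$,
\[
(s,a_1,a_2,a_3)^\top z_1\ \to\ \big(-\Lambda^2-5.3,\ \ K-3\Lambda-8.7,\ \ \Lambda+4.9-3K,\ \ 1.5-2K\big).
\]
For small $\epsilon$ the last term of \eqref{eq:phi} thus vanishes at $z_1$, and
\[
z_2:=\Phi(z_1)\ \to\ (\Lambda^2+5.3)\,q-0.6\,(K-3\Lambda-8.7)\,a_1-0.1\,(3K-\Lambda-4.9)\,a_2 .
\]
It follows that
\begin{align*}
s^\top z_2&\ \to\ \Lambda^3+10.6\Lambda+15.17-1.5K=-\tfrac12,\\
(a_1,a_2,a_3)^\top z_2&\ \to\ K\,(-2.1,\ 0.3,\ -0.3)+O(\Lambda^2),
\end{align*}
with an absolute constant in the last $O(\cdot)$. Fix $v$ large, and then $M$ large. Near $z_2$, only the first term of \eqref{eq:phi} is then nonzero. By continuity, there is a closed ball $\mathcal B$ centered at $q$ on which
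\begin{equation}\label{eq:return}
\Phi^3(\zeta)=\varphi(\zeta)\,q,\qquad \varphi(\zeta):=-s^\top\Phi^2(\zeta)\in[0.4,\,0.6].
\end{equation}

\medskip\noindent\textbf{Convergence.}
Suppose $z=\tau\zeta$ with $\tau>0$ and $\zeta\in\mathcal B$. By \eqref{eq:local} and \eqref{eq:return}, three gradient steps move $w$ by $O(\tau)$ and send $z$ to
\[
\tau\big(\varphi(\zeta)\,q+O(|w-1|+\tau)\big).
\]
There is thus a $\rho>0$ such that, whenever $|w-1|+\tau\le\rho$, the new error is $\tau'\zeta'$ with $\zeta'\in\mathcal B$ and $\tau'=\varphi(\zeta)\tau\le0.6\,\tau$. Start with $|w-1|<\rho/2$ and $\tau$ small enough. The movements of $w$ are bounded by a geometric series with sum $O(\tau)$, so by induction the condition $|w-1|+\tau\le\rho$ persists. Hence $z\to0$ and $w\to\hat w$ with $\hat w$ near $1$. These initializations contain a nonempty open set.

\medskip\noindent\textbf{The limit.}
We have $\hat w\hat u=u^*$. So $\hat f=f$, the loss is zero, $\operatorname{Lip}(\hat f)=v$, $\hat b=0$ and $\nact=1$. The set $\I_1$ consists of the first $76$ points, and therefore
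\[
\delta\lam\ \ge\ \lambda_{\min}\begin{pmatrix}4&2\\2&1.6\end{pmatrix}\ \ge\ \frac{\det}{\operatorname{trace}}=\frac37 .
\]
The expression \eqref{eq:old} equals $2/(\delta\lam)\le14/3<5$.

Finally, the training points can be made distinct. Move them slightly, keeping those with $x^{(1)}=0$ on that line and keeping the target function $f$. This adds to \eqref{eq:local} an error bounded by an arbitrarily small multiple of $\|z\|$, which the convergence argument absorbs, and it changes $\lam$ arbitrarily little. \qed

\end{document}
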